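# Learning Program Extensions from Traces with Hidden Branches

Claude

*Autonomous unpublished manuscript*

## Abstract

A trace of an imperative program records an input and the commands executed on it, but not the branches taken. We determine the control structures for which the number of random traces needed to learn an approximate extension of the program is independent of its running time. The guard of each transition ranges over a family of VC dimension at most $d$, and we take the worst case over these families and over the meaning of the commands.

The only obstruction is a *latch*: two cycles that execute the same commands without meeting, joined by a path that also executes those commands. At constant accuracy and confidence, a structure with $n$ transitions and no latch can be learned from $O(n^2d)$ traces of any length, and some such structures need $\Omega(n^2d)$. A fixed structure with a latch needs $\Theta(d\log T)$ traces when runs take up to $T$ steps, for large $T$. Latches can be detected in polynomial time. Our learning bounds count traces, not computation time.

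**Keywords:** Program Extensions, Traces, Sample Complexity, Ambiguity

## 1. Introduction

Manevich and Shoham (2018) infer programs from traces. Their learner looks for an *extension* of the target, a program that has all of the target's traces and is unconstrained on other inputs. They assume *strong determinism*, under which the commands executed so far reveal the current location. They regard this assumption as mild, because a branch whose two sides begin with the same command can often be postponed. We ask how much branching a trace can hide before learning becomes harder.

Identification in the limit cannot answer this question. In any effectively enumerated class, guessing the first program consistent with the data identifies an extension (Gold, 1967). We therefore count the random traces needed to learn a program that is correct on most inputs.

**Hidden Branches.** Consider two programs that search a list for an unknown constant. The first returns as soon as it finds the constant. The second remembers its success by moving to another copy of the loop, walks to the end of the list, and only then reports the answer. A trace of the first shows the outcome of every comparison. A trace of the second shows only their disjunction, and the number of traces needed grows with the length of the lists.

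We prove that this example, suitably generalized, is the only obstruction. This is not evident from counting hidden paths. A harmless structure may have exponentially many paths for one command sequence, and its next command may depend on a number of hidden tests that is exponential in its size.

Our contributions are the following. Sample bounds are stated here for constant accuracy and confidence, and for guard families of VC dimension at most $d$.

- We define latches and prove a structure theorem. In a latch-free structure with location set $Q$, given the commands executed so far, the current location is determined by the guards' values at fewer than $5^{|Q|}$ time steps. An exponential bound is necessary.

- We give an algorithm that learns any latch-free structure with $n$ transitions from $O(n^2d)$ traces, under any semantics. It outputs a finite program, usually much larger than the target. We construct latch-free structures that need $\Omega(n^2d)$ traces.

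- We show that every structure with a latch needs $\Omega(d\log T)$ traces of length at most $T$, for large $T$, when its commands are pointer moves and its guards are suitable comparisons with constants. For a fixed structure, our algorithm matches this bound.

**Outline.** Section 2 states the learning problem and Section 3 defines latches. Section 4 proves the structure theorem. Section 5 presents the algorithm. Section 6 proves the lower bounds and assembles the dichotomy. Section 7 discusses related work.

## 2. Programs and Problem Statement

We use the program automata of Manevich and Shoham, separating the graph from its guards.

**Definition 1 (Control Structure)** *A control structure $A$ has a finite set $Q$ of locations, distinct initial and final locations $q_0$ and $q_F$, and a finite set of transitions $q\xrightarrow{c}q'$ labelled by commands. No transition leaves $q_F$, and every location lies on a path from $q_0$ to $q_F$. The size $n$ of $A$ is its number of transitions, so $|Q|\le n+1$.*

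A *semantics* consists of a countable set of stores and an interpretation of each command as a map on stores. A *guard* is a predicate on stores. A *program* over $A$ assigns a guard $g_e$ to each transition $e$, so that the guards leaving any location are mutually exclusive.

On input $s$, the program starts at $q_0$. It repeatedly takes the transition whose guard holds and applies its command to the store. If it reaches $q_F$ after executing the word $w$, then $(s,w)$ is a *trace* of length $|w|$. A program $P'$ *extends* $P$ if every trace of $P$ is a trace of $P'$.

**Definition 2 (Sketch)** *Let $d\ge1$. A $d$-sketch consists of a control structure, a semantics, and, for each transition $e$, a family $G_e$ of guards of VC dimension at most $d$. Its programs are those with $g_e\in G_e$ for all $e$.*

### 2.1. The Learning Problem

Throughout, $0<\varepsilon,\delta\le 1/100$, and $\log$ has base 2.

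**Definition 3 (Learning Approximate Extensions)** *Let $\mathcal P$ be a class of programs and $T\in\mathbb N\cup\{\infty\}$. A learner receives $m$ traces of an unknown $P\in\mathcal P$. Their inputs are drawn independently from an unknown distribution on inputs where $P$ terminates within $T$ steps. The learner returns a finite deterministic program $P'$, of any shape, whose guards are Boolean combinations of guards used in $\mathcal P$. Its error is the probability that a fresh trace of $P$ is not a trace of $P'$.*

*The sample complexity of $\mathcal P$ is the least $m$ for which some learner has error at most $\varepsilon$ with probability at least $1-\delta$, for every target and distribution. We write $m_A(d,T,\varepsilon,\delta)$ for its supremum over all $d$-sketches with structure $A$.*

When $T=\infty$ and the distribution charges every terminating input, error zero means exactly that $P'$ extends $P$.

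## 3. A Class of Control Structures

Two paths of equal length are *disjoint* if they are never at the same location after the same number of steps.

**Definition 4 (Latch)** *A latch consists of locations $p,q$, a non-empty word $u$, and three paths labelled $u$: a cycle at $p$, a cycle at $q$ that is disjoint from it, and a path from $p$ to $q$.*

Cycles need not be simple. Disjointness implies $p\ne q$.

**Example 1** *The second search program of the introduction starts at $p$. With $c$ denoting `x=x.next`, its transitions are*
$$p\xrightarrow{c}p,\quad p\xrightarrow{c}q,\quad q\xrightarrow{c}q,\quad p\xrightarrow{\texttt{return 0}}q_F,\quad q\xrightarrow{\texttt{return 1}}q_F .$$
*The first three form a latch.*

**Example 2** *Consider the structure with initial location $r$ and transitions*
$$r\xrightarrow{a}p,\quad r\xrightarrow{a}q,\quad p\xrightarrow{b}r,\quad q\xrightarrow{b}r,\quad p\xrightarrow{c}q_F,\quad q\xrightarrow{c'}q_F .$$
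*The word $(ab)^kac$ labels $2^k$ paths. There is no latch, because two cycles with the same label meet at $r$ before each $a$.*

A structure is *finitely ambiguous* if the number of location sequences from $q_0$ to $q_F$ with a given label is bounded. For a strongly deterministic structure this number is at most one.

**Proposition 5** *Finitely ambiguous structures are latch-free. The existence of a latch is decidable in polynomial time.*

**Proof** Given a latch, let $u_0$ lead from $q_0$ to $p$, and let $u_1$ lead from $q$ to $q_F$. Then $u_0u^ku_1$ labels at least $k$ location sequences.

For the test, form the synchronous product of three copies of $A$, keeping only triples whose first and third entries differ. A latch at $p\ne q$ is exactly a path from $(p,p,q)$ to $(p,q,q)$. ■

## 4. Control Flow without Latches

The *run graph* $\Gamma(w)$ of a word $w$ has layers $0,\dots,|w|$. It has a vertex $(q,t)$ in layer $t$ whenever some $w$-labelled path from $q_0$ is at $q$ after $t$ steps. Its edges are the steps of these paths. Thus every vertex lies on a path from the first layer to the last.

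**Definition 6 (Fork)** *A vertex of $\Gamma(w)$ outside the last layer is a fork if it has at least two descendants in every later layer.*

The choice made at any other vertex is forgotten by the end of $w$. We bound the number of layers that contain forks by recursively splitting the run graph.

**Definition 7 (Tube)** *A tube over an interval of layers is a set of vertices in those layers such that every edge within the interval has both or neither of its ends in the set. Its section at $t$ is the set of locations of its vertices in layer $t$.*

Every vertex of a tube lies on a path, inside the tube, from the tube's first layer to its last.

### 4.1. Splitting a Tube

**Lemma 8** *Let $A$ be latch-free. Suppose that a tube over layers $t_1,\dots,t_k$ has the same section $X$ at $t_1<\dots<t_k$, where $k\ge2$. Suppose also that every section of the tube, including the intermediate ones, has at least two locations. Let $R_i\subseteq X\times X$ be the reachability relation from layer $t_i$ to layer $t_{i+1}$.*

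*Then there are a partition $X_1,\dots,X_r$ of $X$ with $r\ge2$, and permutations $\pi_i$, such that $R_i\subseteq\bigcup_j X_j\times X_{\pi_i(j)}$ for every $i$.*

**Proof** Call the part of the tube between $t_i$ and $t_{i+1}$ a *block*. Blocks can be glued along $X$ in any order, with repetitions. In a glued graph, every layer has at least two vertices and every vertex lies on a path from the first layer to the last. All these paths are paths of $A$ with a common non-empty label.

The reachability relations of glued graphs form the finite semigroup $\mathcal S$ generated by the $R_i$. Each relation in $\mathcal S$ is total and surjective.

*Step 1: every idempotent $E\in\mathcal S$ is an equivalence relation.* Fix a glued graph realizing $E$, and suppose that $pEp$, $pEq$ and $qEq$. Paths witnessing $pEp$ and $qEq$ must share a vertex, or we would have a latch. Switching paths at that vertex gives $qEp$.

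Now let $x\in X$. Since $E$ is transitive, total and surjective on a finite set, there are $p,q$ with $pEp$, $pEx$, $xEq$ and $qEq$. Then $pEq$, hence $qEp$, hence $xEx$. So $E$ is reflexive, and the previous paragraph shows that it is symmetric.

*Step 2: $X\times X\notin\mathcal S$.* Suppose that a glued graph with label $u$ realizes $X\times X$, and glue $|X|^2$ copies of it. No single vertex meets all paths from the first layer to the last, because another vertex in its layer lies on such a path. By Menger's theorem, two of these paths are vertex-disjoint.

The two paths occupy the same ordered pair $(p,q)$ at two of the $|X|^2+1$ boundary layers. This gives disjoint cycles at $p$ and $q$, labelled $u^j$ for some $j\ge1$. Since $u^j$ also labels a path from $p$ to $q$, we have a latch.

*Step 3: the partition.* Choose an idempotent $E\in\mathcal S$ with the fewest classes, and call them $X_1,\dots,X_r$. By Step 2, $r\ge2$.

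Fix $i$, and let $F=(ER_iE)^\ell$ be an idempotent power. By Step 1, $F$ is an equivalence relation, so $E\subseteq EF=F$. Minimality gives $F=E$. Thus the relation $\pi_i$ that $R_i$ induces on the classes is total and surjective, and $\pi_i^\ell$ is the identity.

If $\pi_i$ related a class $j$ to two classes, then $\pi_i^\ell$ would do the same to any $\pi_i^{\ell-1}$-predecessor of $j$. So $\pi_i$ is a surjective function, and hence a permutation. ■

### 4.2. Counting Forks

**Lemma 9** *Let $A$ be latch-free. Suppose that, in each of $k$ distinct layers, a tube has section $X$ and contains a fork of $\Gamma(w)$. Then $k\le4^{|X|-1}$.*

**Proof** We use induction on $|X|$, and may assume $k\ge2$. Let the layers be $t_1<\dots<t_k$, and restrict the tube to the interval that they span. Every section after $t_1$ contains two descendants of the first fork, and the section at $t_1$ equals the section at $t_2$. In particular $|X|\ge2$, which settles the base case, and Lemma 8 applies.

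Let $D_j$ consist of the vertices of $X_j$ in layer $t_1$ and their descendants up to layer $t_k$. These sets cover the tube. In each layer $t_i$ they lie in distinct classes, so their sections are exactly the classes. They are also disjoint in the intermediate layers, since a shared vertex would have a shared descendant in the next layer $t_i$. Each $D_j$ is therefore a tube.

Assign to each $t_i$ a pair $(j,l)$ such that, in layer $t_i$, the tube $D_j$ contains a fork and has section $X_l$. By induction, each pair is assigned at most $4^{|X_l|-1}\le4^{|X|-r}$ times. Since $r\le2^{r-1}$,
$$k\le r^2\,4^{|X|-r}\le4^{|X|-1}.\qquad■$$

**Theorem 10** *If $A$ is latch-free, then for every word $w$, at most $(5^{|Q|}-1)/4$ layers of $\Gamma(w)$ contain a fork.*

**Proof** The whole run graph is a tube. Sum the bound of Lemma 9 over all non-empty $X\subseteq Q$. ■

## 5. The Inference Algorithm

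The algorithm fits programs to subsamples and lets them vote on each command. An outvoted program must be able to continue from a command that it would not have executed, so we first explain how it does that.

### 5.1. Resynchronization

We *mark* the last command of every trace and the command of every transition into $q_F$, and treat marked commands as separate letters. This does not affect latches.

A *predictor* maps an input store and an unmarked word to a letter. It *reproduces* the trace $(s,c_1\cdots c_\ell)$ if it maps $(s,c_1\cdots c_t)$ to $c_{t+1}$ for every $t<\ell$.

Given $(s,w)$, let $s_t$ be the store obtained by applying the first $t$ commands of $w$ to $s$. This store does not depend on any guards.

**Definition 11 (Resynchronized Predictor)** *At each location and store, a program $P$ orders the outgoing transitions. The enabled transition, if any, comes first, and the others follow in a fixed order. Given $(s,w)$, order the $w$-labelled paths from $q_0$ lexicographically, using the store $s_t$ after $t$ steps.*

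*Let $q$ be the end of the least path. Then $h_P(s,w)$ is the letter of the first transition at $q$ and $s_{|w|}$. If there is no path, $h_P(s,w)$ is a fixed default letter.*

**Lemma 12** *The following hold.*

1. *The predictor $h_P$ reproduces every trace of $P$.*
2. *For each $A$ and $w$ there is a set $J\subseteq\{0,\dots,|w|\}$ such that, for programs $P$ over $A$, the letter $h_P(s,w)$ is determined by the values $g_e(s_t)$ with $t\in J$. If $A$ is latch-free, we can take $|J|\le5^{|Q|}$.*
3. *Let $h(s,w)$ be a fixed function of $h_{P_1}(s,w),\dots,h_{P_k}(s,w)$. There is a finite deterministic program that has every trace reproduced by $h$, and whose guards are Boolean combinations of those of the $P_i$.*

**Proof** (1) The run of $P$ takes the first transition at every step, so its prefixes are least paths.

(2) The least path is obtained by choosing, at each vertex of $\Gamma(w)$, its first outgoing edge in $\Gamma(w)$, and following these choices from $(q_0,0)$. Consider any such system of choices, and change it at one vertex $v$ that is not a fork.

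If the path avoids $v$, nothing changes. Otherwise the old and new paths both pass through the unique descendant of $v$ in some later layer, and they coincide from there on. So the endpoint depends only on the choices at forks. Let $J$ consist of $|w|$ and the layers containing forks, and apply Theorem 10.

(3) For each $P_i$, list the locations reachable on $w$ in the order of their least paths. The head of the list and the current guard values determine $h_{P_i}(s,w)$.

A prefix of a least path is a least path to its own endpoint. Hence the list for $wc$ is obtained by replacing each entry with its $c$-successors, in the order of the transitions, and keeping only the first occurrence of each location. This update also depends only on the current guard values.

The new program has the tuples of lists as its locations, together with a final location. From each tuple there is one transition for each satisfiable truth assignment to the guards of the $P_i$. It is guarded by that assignment and executes the letter chosen by $h$. It leads to the final location if the letter is marked, and to the updated tuple otherwise. ■

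### 5.2. Voting

Let $\mathcal P$ be the union of $N$ $d$-sketches of size at most $n$, with a common semantics. Fix any rule Fit that maps each finite set of traces of a program in $\mathcal P$ to some program in $\mathcal P$ having those traces. The algorithm appears in Figure 1. Ties are broken by a fixed order on letters.

```
Bag(τ_1, ..., τ_t) {
  foreach I ⊆ {1, ..., t} { P_I ← Fit({τ_i : i ∈ I}) }
  return the plurality vote of the predictors h_{P_I}
}

Learn(τ_1, ..., τ_2m) {
  for t = m to 2m-1 { h_t ← Bag(τ_1, ..., τ_t) }
  h ← the plurality vote of h_m, ..., h_{2m-1}
  return the program for h given by Lemma 12(3)
}
```
*Figure 1: Pseudo-code for Learn.*

Put $\kappa=5^{n+1}$ if all $N$ structures are latch-free. Otherwise assume $T<\infty$ and put $\kappa=T$. In both cases, Lemma 12(2) gives $|J|\le\kappa$ for every proper prefix of a trace of length at most $T$. Define
$$\Lambda=nd\log(2n\kappa)+\log N .$$

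The two proofs below adapt arguments of Hanneke and Shaeiri (2026) and Aden-Ali et al. (2023), respectively.

**Lemma 13** *There is $B=O(\Lambda)$ with the following property. For any traces $\tau_1,\dots,\tau_M$ of length at most $T$ of one program in $\mathcal P$, there are at most $B$ indices $i$ such that Bag, applied to the other traces, fails to reproduce $\tau_i$.*

**Proof** Let $W$ be the set of these indices and $k=|W|$. We may assume $k\ge d$. For each $i\in W$, fix a prefix of $\tau_i$ at which the vote is wrong. At least half of the sets $I$ omitting $i$ give a predictor $h_{P_I}$ that is wrong there.

Choose $I\subseteq\{1,\dots,M\}$ uniformly. Let $Z(I)$ be the set of $i\in W$ at whose chosen prefix $h_{P_I}$ is wrong. Then $\mathbb E|Z(I)|\ge k/4$, so $|Z(I)|\ge k/8$ with probability at least $1/8$. By Lemma 12(1), $Z(I)$ is disjoint from $I$.

Within one sketch, Lemma 12(2) shows that $Z(I)$ is determined by the values of at most $n$ guards on a fixed set of at most $k\kappa$ stores. By Sauer's lemma, there are at most $N(\mathrm ek\kappa/d)^{nd}$ possible sets $Z(I)$. A fixed set of size at least $k/8$ is disjoint from $I$ with probability at most $2^{-k/8}$. Hence
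$$2^{k/8}\le 8N(\mathrm ek\kappa/d)^{nd}.$$
Take logarithms and use $\log x\le x/16+4$ with $x=k/(nd)$. This gives
$$k/16\le3+\log N+nd\,(\log(\mathrm en\kappa)+4).\qquad■$$

**Theorem 14** *The sample complexity of $\mathcal P$ is $O((\Lambda+\log(1/\delta))/\varepsilon)$.*

**Proof** For $m\le t<2m$, let $\rho_t$ be the probability that $h_t$ fails to reproduce a fresh trace. Let $Y_t$ indicate that it fails to reproduce $\tau_{t+1}$, and put $Y=\sum_tY_t$.

Condition on the multiset $\{\tau_1,\dots,\tau_{t+1}\}$ and on the later traces. Since Bag is symmetric, these determine $Y_{t+1},\dots,Y_{2m-1}$. The trace $\tau_{t+1}$ is a uniform element of the multiset, so Lemma 13 bounds the conditional mean of $Y_t$ by $B/m$. Applying this successively for $t=m,m+1,\dots$ gives
$$\mathbb E\exp(Y)\le(1+2B/m)^m\le\exp(2B).$$

Conditioned instead on $\tau_1,\dots,\tau_t$, the mean of $\exp(-Y_t)$ is $1-(1-1/\mathrm e)\rho_t\le\exp(-\rho_t/2)$. Therefore $\mathbb E\exp(\frac12\sum_t\rho_t-Y)\le1$.

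By Cauchy–Schwarz, $\mathbb E\exp(\frac14\sum_t\rho_t)\le\exp(B)$. By Markov's inequality, $\sum_t\rho_t\le4B+4\ln(1/\delta)$ with probability at least $1-\delta$.

If $h$ fails to reproduce a trace, then at least half of the $h_t$ fail to reproduce it. The error of Learn is thus at most $\frac2m\sum_t\rho_t\le8(B+\ln(1/\delta))/m$. ■

The structure need not be known. Fix a semantics, a finite command set $\mathsf{Cmd}$, and one guard family of VC dimension at most $d$. Taking all latch-free structures of size at most $n$ gives $\log N=O(n\log(2n|\mathsf{Cmd}|))$, and so $\Lambda=O(n^2d+n\log|\mathsf{Cmd}|)$.

## 6. Lower Bounds

Our lower bounds use Jminor, the Java-like language of Manevich and Shoham. They hold whatever form the learner's output takes.

### 6.1. Switches

Interpret each command $c$ as the pointer move `x=x.c`. An input is a finite tree of objects, with `x` at its root. Each object has an integer field $f_q$ for every location $q$. Number the transitions $1,\dots,n$, and give a transition $e$ leaving $q$ the guard $x.f_q=-e$. A guard whose evaluation fails is false.

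A *switch* is a location $q$ with two distinguished outgoing transitions, *stay* and *fire*, and an unknown set $\Theta$ of $d$ positive integers. We add the disjunct $x.f_q\in\Theta$ to the guard of fire, and the disjunct $x.f_q>0\wedge x.f_q\notin\Theta$ to the guard of stay.

These guards are expressible in Jminor and remain mutually exclusive. As the sets $\Theta$ vary, we obtain a $d$-sketch. At each pair of a location and an object, the input can *force* any outgoing transition. At a switch it can instead *test* a positive integer $z$, and the run fires exactly when $z\in\Theta$.

**Lemma 15** *Let $K\ge4$, and let $A$ have switches at $h\ge1$ distinct locations, with sets $\Theta_1,\dots,\Theta_h$. Suppose that for each $j$ there are distinct words $w_j^0,w_j^1$ of length at most $T$ with the following property. For all positive integers $z_1,\dots,z_K$, there is an input on which every program of the sketch terminates, executing $w_j^1$ if some $z_i\in\Theta_j$ and $w_j^0$ otherwise. Then*
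$$m_A(d,T,\varepsilon,\delta)=\Omega\big((hd\log K+\log(1/\delta))/\varepsilon\big).$$

**Proof** Let $b=\lfloor\log K\rfloor$. Restrict each $\Theta_j$ to contain one element of each interval $I_a=\{a2^b,\dots,(a+1)2^b-1\}$, for $1\le a\le d$.

For each $j$, $a$ and $0\le i<b$, take the input that tests against $\Theta_j$ the elements of $I_a$ whose bit $i$ is one, repeating elements to reach length $K$. Its trace is determined by, and reveals, bit $i$ of the element of $\Theta_j\cap I_a$. These $hdb$ bits can be chosen freely.

A learner therefore yields a PAC learner for all Boolean functions on $D=hdb\ge2$ points. Such a learner needs $\Omega((D+\log(1/\delta))/\varepsilon)$ examples (Blumer et al., 1989; Ehrenfeucht et al., 1989). ■

### 6.2. Structures with a Latch

**Theorem 16** *If $A$ has a latch, there is $T_0$, depending only on $A$, such that for all finite $T\ge T_0$,*
$$m_A(d,T,\varepsilon,\delta)=\Omega\big((d\log T+\log(1/\delta))/\varepsilon\big).$$
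*One sketch witnesses this for all $T$, so its sample complexity is infinite for $T=\infty$.*

**Proof** Let $\lambda,\lambda'$ be the cycles at $p,q$, and let $\mu$ be the path from $p$ to $q$. Let $j$ be the first time with $\mu(j)=\lambda'(j)$, and let $i<j$ be the last earlier time with $\mu(i)=\lambda(i)$. Strictly between $i$ and $j$, the path $\mu$ meets neither cycle. Also $\mu(i+1)\ne\lambda(i+1)$, by the choice of $i$ or, if $i+1=j$, by disjointness.

Make $\lambda(i)$ a switch. Its stay transition is the one taken by $\lambda$ at time $i$, and its fire transition is the one taken by $\mu$.

The input first forces a path from $q_0$ to $p$. There follow $K$ rounds, each executing $u$. In each round the input forces both cycles and the part of $\mu$ strictly between $i$ and $j$. The one exception is that at time $i$ of round $k$, the switch tests $z_k$. These instructions concern distinct pairs of a location and a time, so they do not conflict. After the last round, the run is at $q$ if some $z_k\in\Theta$, and at $p$ otherwise.

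It remains to make the difference visible. Let $C$ be the set of locations on the two cycles, and let $\beta$ be a shortest path from $C$ to $q_F$. Only its first location lies in $C$. Force both cycles onward until one of them reaches the start of $\beta$, and force $\beta$ on that side. On the other side, force $|\beta|$ further steps around the cycle, followed by a shortest path to $q_F$.

The two sides never occupy the same location at the same time, so again there is no conflict. Both terminate, and their traces have different lengths, each at most $K|u|+O_A(1)$. For large $T$ we may take $K\ge\sqrt T$. Apply Lemma 15 with $h=1$. ■

It follows that no repair of hidden branches can work in general. The programs of this sketch cannot all have extensions in a finite union of latch-free sketches with guards of finite VC dimension, since Theorem 14 would then learn them from boundedly many traces.

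### 6.3. Latch-free Structures

**Theorem 17** *For every $k\ge4$ there is a latch-free structure $A_k$, with five commands and $13k$ transitions, such that for all $T\ge k2^k$,*
$$m_{A_k}(d,T,\varepsilon,\delta)=\Omega\big((k^2d+\log(1/\delta))/\varepsilon\big).$$

**Proof** The structure hides a disjunction inside a binary counter. Let $L=2k$. The locations are a *clock* $p_0,\dots,p_{L-1}$, a *register* $r_0,\dots,r_{L-1},r_*$, and $q_F$. The initial location is $p_0$, and the transitions are as follows.

| Part | Transitions |
|---|---|
| Clock | $p_i\to p_{(i+1)\bmod L}$: on $c$ if $i=0$; on each of $a,b,c$ if $0<i<k$; on $b$ if $i\ge k$ |
| Fire | $p_i\xrightarrow{b}r_{L-1-i}$ for $k\le i<L$ |
| Rotate | $r_l\to r_{l-1}$ on each of $a,b,c$ for $0<l<L$; $r_0\xrightarrow{b}r_{L-1}$ |
| Carry | $r_0\xrightarrow{c}r_*$, $r_*\xrightarrow{c}r_*$, $r_*\xrightarrow{a}r_{L-1}$ |
| Exit | $p_0\xrightarrow{\texttt{no}}q_F$; $r_l\xrightarrow{\texttt{yes}}q_F$ for $0\le l<L$ |

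The *phase* of a step is the number of earlier steps modulo $L$. A word is *legal* if the clock can read it from $p_0$. It then has $c$ at phase $0$ and $b$ at phases $k,\dots,L-1$.

Before a step of phase $\varphi$, define the *level* of a run to be $(\varphi+l)\bmod L$ if it is at $r_l$, and $\varphi$ if it is at $r_*$. Firing produces level $0$. On a legal word, each transition into $r_*$ raises the level by one, and the other transitions within the register preserve it.

*There is no latch.* Suppose that $p,q,u$ form one. The clock and the register are each deterministic, and no transition returns to the clock. So $p$ is in the clock and $q$ is in the register. Hence $L$ divides $|u|$, and $uuu\cdots$ is legal after a clock path from $p_0$ to $p$.

Follow that clock path, then the path from $p$ to $q$, then the cycle at $q$ forever. Levels are bounded and never decrease. So the cycle never enters $r_*$ and has a constant level $\ell$. At every step of phase $\ell$ it is at $r_0$ and reads $b$. Thus every letter of $u$ at phase $\ell$ is $b$, and in particular $\ell\ne0$.

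The level therefore rose from $0$ to $\ell$ on the path from $p$ to $q$. When that path last left $r_*$, it read $a$ at phase $\ell$. This is a contradiction.

*The lower bound.* Make $p_k,\dots,p_{L-1}$ switches, with their clock transitions as stay. Let $K=2^{k-1}-1$. For $0\le v<K$, let $\nu(v)\le k-2$ be the number of trailing ones of $v$ in binary, and put
$$W_v=c^{\nu(v)+1}\,a\,b^{L-\nu(v)-2}.$$
The word $W_0\cdots W_{K-1}$ is legal.

Fix a switch. The input forces the clock along this word, except that in round $v$ this switch tests $z_{v+1}$. In the register, it forces the transition reading the next letter whenever there is one. After the last round it forces an exit.

We claim that a run that has fired begins each later round $v$ at some $r_\ell$, where $\ell=0$ or bit $\ell-1$ of $v$ is one. This holds just after firing. During round $v$, write $\nu=\nu(v)$ and consider three cases.

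- If $\ell\le\nu$, the run enters $r_*$ at phase $\ell$ and leaves it with level $\nu+1$. Bit $\nu$ of $v+1$ is one.
- The case $\ell=\nu+1$ cannot occur, since bit $\nu$ of $v$ is zero.
- If $\ell>\nu+1$, the run reads $b$ at phase $\ell$ and keeps its level. Bit $\ell-1$ is still one in $v+1$.

So the run never gets stuck, and it ends with `yes` exactly when some test succeeded. Its length is $LK+1\le k2^k$. Apply Lemma 15 with $h=k$. ■

In $\Gamma(W_0\cdots W_{K-1})$, every visit to a switch is a fork. Since $A_k$ has $4k+2$ locations, the bound in Theorem 10 must be exponential.

### 6.4. The Dichotomy

Theorem 14 with $N=1$, together with Theorems 16 and 17, gives our main result.

**Theorem 18** *Let $A$ be a control structure of size $n$.*

1. *If $A$ is latch-free, then for every $T\le\infty$,*
$$m_A(d,T,\varepsilon,\delta)=O\big((n^2d+\log(1/\delta))/\varepsilon\big).$$
*For $T=\infty$, this is tight up to a constant factor for the structures $A_k$.*

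2. *If $A$ has a latch, then for all sufficiently large finite $T$,*
$$m_A(d,T,\varepsilon,\delta)=\Theta\big((d\log T+\log(1/\delta))/\varepsilon\big),$$
*where the constants and the threshold on $T$ depend only on $A$. Moreover, $m_A(d,\infty,\varepsilon,\delta)=\infty$.*

## 7. Related Work

**Program Inference.** The model, the extension criterion and strong determinism are due to Manevich and Shoham (2018). They prove identification in the limit for a class of programs whose locations are recognized by short command sequences, and report that few traces suffice in their experiments. Their algorithm is practical, whereas Learn calls Fit exponentially often. We borrow the word *sketch* from Solar-Lezama (2008).

**Learning from Chains of Thought.** The closest sample bounds concern next-token generators observed through their full output. Joshi et al. (2025) obtained a bound logarithmic in the output length, and Hanneke et al. (2026) removed this dependence. Li (2026) found the optimal rate in terms of the DS dimension. Altabaa et al. (2026) obtained a length-independent rate, in terms of the graph dimension, by bagging.

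These results assume that the whole next-token rule has bounded dimension. They apply to a known strongly deterministic structure, where the history identifies the guards to consult. With hidden branches, bounded dimension of the guards no longer implies bounded dimension of that rule. Theorem 18 determines which structures still admit length-independent learning, and at what worst-case cost.

The voting scheme of Section 5.2 is not new. It is the binomial bagging of Hanneke and Shaeiri (2026), which is related to that of Montasser (2026), applied token by token as by Altabaa et al.

**Logarithmic Lower Bounds.** Growth of VC dimension with input length is known for recurrent networks (Koiran and Sontag, 1998) and for multiple-instance learning (Sabato and Tishby, 2012). Lemma 15 uses the familiar encoding of bits by disjunctions from the latter setting. Theorem 16 shows that every latch contains this problem, and Theorems 10 and 14 show that nothing else causes unbounded growth.

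**Ambiguity of Automata.** Without the disjointness requirement, a latch is the pattern by which Weber and Seidl (1991) characterize infinite ambiguity. See Kiefer et al. (2026) for recent bounds on finite ambiguity. Such bounds count paths, and so do not cover structures like Example 2. The $(k,l)$-unambiguous automata of Caron et al. (2014) require equally labelled paths to reconverge quickly, whereas paths in a latch-free structure may stay apart indefinitely.

Lemma 8 is modelled on the partition theorem of Protasov and Voynov (2012) for non-negative matrices without positive products. The ordered lists of Lemma 12 come from greedy regular-expression matching (see Frisch and Cardelli, 2004).

Our dichotomy takes the worst case over guard families. We leave open the classification for a prescribed family, such as thresholds, and whether the optimal latch-free rate can be attained by a learner that keeps the target's control structure.
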